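\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{\textit{Algorithm}}

\title{The exact number of solver runs needed for consistent estimation of complex mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal data are often analysed with non-linear mixed models whose regression function is computed by an expensive solver. Meta-model methods replace the solver by an approximation built on a design of numerical experiments, and their guarantees require this design to become dense. We show that the number of solver runs need not grow at all with the number $N$ of individuals, and we determine the smallest number exactly. With $d\ge2$ Gaussian random effects and a smooth, identifiable regression function used as a black box on a bounded design domain, the population parameters can be estimated consistently if and only if at least $\binom{d+3}{3}-1$ runs are allowed. For a diagonal covariance matrix the number is $d(d+2)$. A pre-computed design attains the bound. With one run fewer, no sequential, randomized or data-driven design is consistent. For bounded analytic models and every fixed budget from the threshold on, the minimax risk is $N^{-\Theta(1/\log\log N)}$ at a fixed noise level. It is at most $N^{-1/2+o(1)}$ when the noise variance is $o(1/\log N)$.
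\end{abstract}

\section{Introduction}

Non-linear mixed models describe repeated measurements through a common regression function and random individual parameters. In pharmacology and biology this function is often the solution of a differential equation. Standard estimation methods, such as SAEM-MCMC \citep{KL}, then call a numerical solver for every individual at every iteration, and these calls dominate the cost.

\medskip
\citet{GLV} proposed to run the solver once and for all on a grid and to interpolate. \citet{BBS} replaced this interpolation by a Gaussian process emulator. They bounded the resulting error on the likelihood by a function of the covering distance of the design. Guarantees of the same nature are available for emulators in Bayesian inverse problems \citep[see][and the survey by \citealp{RDH}]{ST}, for simulated likelihoods \citep{SG} and for quadrature \citep{GHOW}. They all obtain convergence by letting the number of runs tend to infinity. The first-order method of \citet{SB} needs few runs, but its linearisation leaves a bias. It is therefore natural to expect that a fixed computing budget leaves an error which no amount of data can remove.

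\medskip
Our objective is to find how many runs are really needed. The answer is finite. For $d\ge2$ random effects, consistent estimation is possible if and only if the number of runs is at least
\begin{equation}\label{eq:nstar}
n^*=\binom{d+3}{3}-1\quad\text{(full covariance)},\qquad n^*=d(d+2)\quad\text{(diagonal covariance)}.
\end{equation}
For three random effects these numbers are $19$ and $15$. The threshold is the same for $C^4$ and for analytic regression functions, and sequential designs do not lower it. We also determine, up to constants in the exponent, the best rate available with any fixed budget. To our knowledge, neither the threshold nor its finiteness was known.

\medskip
The reason is that a large population reveals the distribution of the noise-free response curves without any help from the solver. What the data cannot reveal is which parameter value produces which curve. This is the indeterminacy under measure-preserving maps that is familiar in non-linear independent component analysis \citep{HP,XB}. Finitely many runs cannot remove it. They can, however, measure a Jacobian determinant and some of its derivatives at one point, and this is enough to recover a Gaussian law. The runs must then be clustered: a design of fixed size whose points stay apart is never sufficient.

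\medskip
For the lower bound, we prove that every design spends a definite part of its outputs on the measure-preserving indeterminacy. The remaining part is bounded by a theorem of \citet{Mac} on monomials. Colliding points are handled by interpolation of the type introduced by \citet{Ker}, as \citet{AL} do for zeros of random fields. Counting dimensions does not by itself settle the sequential case, since about $\log_2p$ adaptive continuous measurements can locate a vector of $\R^p$ \citep{KNU}. We use analyticity there, through the talweg argument of \citet{DK}.

The deconvolution part of our estimator uses known ideas. An unknown noise can be identified from the support of the signal \citep{SVB,CGL}, and characteristic functions can be extrapolated analytically \citep{Mei,GLL}. Near-polynomial rates for local recovery in Gaussian mixtures are also the subject of a recent preprint \citep{LLR}. These works concern the law of the signal, whereas our question is what must be computed to pass from that law to the population parameters.

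\medskip
Section~\ref{sec:model} sets out the model, Section~\ref{sec:design} the designs and Section~\ref{sec:estim} the estimator. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:concl}. The proofs are in the Appendix.

\section{Mixed model and notations}\label{sec:model}

Each of $N$ individuals is measured at the same $m$ times, with $m>d\ge2$. The observations are
\begin{equation}\label{eq:model}
\by_i=f(\psi_i)+\sigma\varepsilon_i,\qquad \psi_i\sim_{iid}\mathcal N(\mu,\Omega),\qquad \varepsilon_i\sim_{iid}\mathcal N(0,I_m),
\end{equation}
where $f:\R^d\to\R^m$ is Borel and the $\varepsilon_i$ are independent of the $\psi_i$. We write $\eta=(\mu,\Omega)$ and $\theta=(\eta,\sigma^2)$, and $\pi_\eta$ denotes the density of $\psi_i$. The positive definite matrix $\Omega$ is either unrestricted or diagonal, so $\eta$ has dimension $p=d(d+3)/2$ or $p=2d$. It ranges over a compact set $\Theta\subset\R^p$ with non-empty interior.

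The solver can be run at any point of a compact domain $\cX\subset\R^d$, which may be as large as desired. We fix an interior point $\psi_0$ of $\cX$ and a constant $L\ge1$. The noise level is unknown and satisfies $0\le\sigma\le s$, where $s\in(0,L]$ is known. Consider the following hypotheses.
\begin{itemize}
\item[(H1)] For all $\psi\in\R^d$, $|f(\psi)-f(\psi_0)|\ge L^{-1}\min(1,|\psi-\psi_0|)$.
\item[(H2)] The $C^4$ norm of $f$ on the ball $B(\psi_0,1/L)$ is at most $L$, and $|f(\psi)|\le Le^{L|\psi|}$ for all $\psi$.
\item[(H3)] The function $f$ extends holomorphically to $\{|\mathrm{Im}\,\psi|<1/L\}$, where $|f|\le L$.
\end{itemize}
Let $\cF$ be the class defined by (H1) and (H2), and let $\cA\subset\cF$ be the subclass that also satisfies (H3).

Hypothesis (H1) is structural identifiability at the single point $\psi_0$. For example, the bolus model $f_j(\psi)=e^{-\psi^{(1)}}\exp(-e^{\psi^{(2)}}t_j)$, observed at distinct times $t_j\ge0$, belongs to $\cF$ for large $L$, because $\psi$ is a smooth function of two concentrations. A model with a flip-flop symmetry must first be parametrized so as to remove that symmetry.

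We denote by $Q$ the law of $f(\psi_i)$ and by $\varphi_\nu$ the Fourier transform of a measure or function $\nu$. The vectors $e_1,\dots,e_d$ form the canonical basis of $\R^d$.

\section{Design of numerical experiments}\label{sec:design}

\subsection{Sequential designs}

A \emph{procedure with budget $n$} chooses $x_1,\dots,x_n\in\cX$ one after the other and receives the vectors $f(x_1),\dots,f(x_n)$. It then returns an estimate. Each choice, and the estimate, may be any measurable function of the data, of the previous outputs and of an independent random seed. The procedure may depend on $N$. It uses the solver as a black box: apart from these outputs and the data, it knows only the class to which $f$ belongs. The three mixed meta-models of \citet{BBS} give such procedures, and so do the sequential refinements suggested in their conclusion.

The minimax risk over the analytic class is
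$$\cR_{N,n}=\inf_{\text{budget }n}\ \sup_{\eta\in\Theta,\ \sigma\le s,\ f\in\cA}\ \mathbb E|\hat\theta-\theta| .$$

\subsection{A clustered design}

Order $\mathbb N^d$ by total degree and, within each degree, by decreasing lexicographic order:
$$0,\ e_1,\dots,e_d,\ 2e_1,\ e_1+e_2,\dots,e_1+e_d,\ 2e_2,\dots,2e_d,\ 3e_1,\dots$$
Let $A_k$ be the set of the first $k$ elements. For $A\subset\mathbb N^d$ put $A^+=A\cup(A+e_1)\cup\dots\cup(A+e_d)$.

\begin{proposition}[Macaulay]\label{prop:mac}
Every set $A\subset\mathbb N^d$ with $k$ elements satisfies $|A^+|\ge|A_k^+|$.
\end{proposition}

The theorem of \citet{Mac} says that, among sets of $k$ monomials of degree $r$ in $X_0,\dots,X_d$, the lexicographic segment has the fewest multiples of degree $r+1$. The form above follows by identifying $\alpha$ with $X_0^{r-|\alpha|}X_1^{\alpha_1}\cdots X_d^{\alpha_d}$ for a large $r$. We define
$$w(n)=\max\{k\ge0:|A_k^+|\le n\},\qquad n^*=|A_p^+| .$$
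Thus $w(n)<p$ if and only if $n<n^*$.

In the full case, $A_p=\{|\beta|\le2\}\setminus\{2e_d\}$ and $A_p^+=\{|\alpha|\le3\}\setminus\{3e_d\}$. In the diagonal case, $A_p=\{|\beta|\le1\}\cup\{e_1+e_j:j<d\}$. Then $A_p^+$ consists of the $\binom{d+2}2$ indices of degree at most two and of the $\binom{d+1}2-1$ indices of degree three with $\alpha_1\ge1$ and $\alpha\ne e_1+2e_d$. This gives (\ref{eq:nstar}); see Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{lrrrrr}
\hline
Number $d$ of random effects&2&3&4&5&10\\
\hline
Full covariance&9&19&34&55&285\\
Diagonal covariance&8&15&24&35&120\\
\hline
\end{tabular}
\caption{The minimal number $n^*$ of solver runs.}\label{tab}
\end{table}

We use the local coordinates
$$\iota(u)=\psi_0+u_1(e_1+\dots+e_{d-1})+u_2e_2+\dots+u_de_d ,$$
whose Jacobian determinant is one. For a small $h>0$, our design is $D_h=\{\iota(h\alpha):\alpha\in A_p^+\}$. The associated local meta-model $\tilde f$ is the polynomial with exponents in $A_p^+$ whose value at $h\alpha$ is the solver output at $\iota(h\alpha)$.

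\section{Population parameter estimation}\label{sec:estim}

Let $\Pi:\R^m\to\R^d$ select $d$ measurement times such that $\Pi f$ is invertible near $\psi_0$. Restrict $Q$ to a neighbourhood of $f(\psi_0)$, and let $q$ be the density of its image under $\Pi$. For small $u$, the change of variables formula gives
\begin{equation}\label{eq:cov}
\ell_\eta(u):=\log\pi_\eta(\iota(u))=\log q\big(\Pi f(\iota(u))\big)+\log\big|\det D(\Pi f\circ\iota)(u)\big| .
\end{equation}
The density $q$ can be estimated from the data. The derivatives of the right-hand side at $0$ with indices in $A_p$ involve only the derivatives of $f\circ\iota$ with indices in $A_p^+$, and $D_h$ supplies these. They determine the quadratic polynomial $\ell_\eta$ except for the coefficient of $u_d^2$. That coefficient is fixed by $\int e^{\ell_\eta}=1$.

The algorithm has two further tuning parameters, a frequency $T\ge1$ and an integer $K$. It uses three objects.
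\begin{itemize}
\item The kernel $k_T$, on $\R^d$ or $\R^m$, has Fourier transform $\varrho(|\xi|/T)$. Here $\varrho$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$.
\item The smooth cut-off $\chi:\R^m\to[0,1]$ equals $1$ on $B(\tilde f(0),r)$ and is supported in $B(\tilde f(0),2r)$. It satisfies $|\partial^\alpha\chi|\le(CK)^{|\alpha|}$ for $|\alpha|\le K$, with $C$ independent of $K$. Such functions exist by \citet[Theorem 1.4.2]{Hor}. The radius $r=r(d,m,L)$ is fixed in the Appendix.
\item The set $\mathcal Q$ consists of the finitely supported probabilities on $\R^m$ with rational atoms and weights, listed in a fixed order. When the class is $\cA$, the atoms are restricted to $\{|z|\le L\}$.
\end{itemize}

\begin{algo}\textbf{(Estimation with $n^*$ solver runs)}\label{algo}
\begin{itemize}
\item[] \textbf{Solver step:} Run the solver on $D_h$ and compute $\tilde f$. Choose the coordinate projection $\Pi$ that maximizes $|\det D(\Pi\tilde f)(0)|$.
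\item[] \textbf{Mixture step:} Let $\hat\sigma^2$ be the largest element of $\{js^2/N^3:0\le j\le N^3\}$ for which some $\hat Q\in\mathcal Q$ satisfies
$$\sup_{|\xi|\le N}\Big|\varphi_{\hat Q}(\xi)e^{-\hat\sigma^2|\xi|^2/2}-\frac1N\sum_{j=1}^Ne^{i\xi\cdot\by_j}\Big|\le\delta_N:=\frac{\log N}{\sqrt N}.$$
Take the first such $\hat Q$.
\item[] \textbf{Localisation step:} Set $\hat q(t)=\int k_T(t-\Pi z)\chi(z)\,\hat Q(dz)$ and
$$\hat\ell(u)=\log\hat q(\Pi\tilde f(u))+\log|\det D(\Pi\tilde f)(u)| .$$
\item[] \textbf{Matching step:} Choose $\hat\eta\in\Theta$ to minimize $\max_{\beta\in A_p}|\partial^\beta(\hat\ell-\ell_\eta)(0)|$, and return $\hat\theta=(\hat\eta,\hat\sigma^2)$.
\end{itemize}
An estimate that is left undefined is given a fixed admissible value.
\end{algo}

\section{Convergence and the minimal number of runs}\label{sec:results}

We assume that $L$ exceeds a constant $L_0(d,\psi_0,\Theta)$, and we put
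$$\Lambda=\frac{\log N}{\log(2+s^2\log N)} .$$

\begin{theorem}\label{thm}
For an integer $n\ge1$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $n\ge n^*$.
\item[(b)] Some procedure with budget $n$ estimates $\theta$ consistently as $N\to\infty$, uniformly over $\eta\in\Theta$, $\sigma\le s$ and $f\in\cF$.
\item[(c)] Some procedure with budget $n$ estimates $\eta$ consistently at each fixed $\eta\in\Theta$ and $f\in\cA$, when $\sigma=s$ is known.
\end{itemize}
If $n\ge n^*$, there are positive constants $c,C,N_0$, independent of $s$, such that for $N\ge N_0$
$$e^{-C\Lambda}\le\cR_{N,n}\le e^{-c\Lambda}\qquad\text{and}\qquad \cR_{N,n}\le(\log N)^CN^{-1/2+Cs^2\log N}.$$
\end{theorem}

At a fixed noise level, $\Lambda$ is of order $\log N/\log\log N$, so the rate is nearly polynomial. If each measurement is an average of replicates whose number grows faster than $\log N$, then $n^*$ runs give the rate $N^{-1/2+o(1)}$.

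The theorem follows from three propositions. The first gives the upper bounds, and it allows for a numerical error in the solver.

\begin{proposition}\label{prop:upper}
Run Algorithm~\ref{algo} with $h=N^{-1/2}$, and suppose that each output has an error of at most $h^4$.
\begin{itemize}
\item[(i)] With $K=2m+4$ and $T=\log\log N$, the maximal risk over $\cF$ tends to $0$.
\item[(ii)] There are constants $c_0,c_1,C_1>0$ such that, with $K=\lceil c_0T\rceil$ and $N\ge N_0$, the maximal risk over $\cA$ is at most $e^{-c\Lambda}$ if $T=c_1\Lambda$, and at most $(\log N)^CN^{-1/2+Cs^2\log N}$ if $T=C_1\log N$.
\end{itemize}
\end{proposition}

The second shows that $n$ runs can reveal at most $w(n)$ functions of $\eta$, whatever the sample size. The obstruction is present around every regression function.

\begin{proposition}\label{prop:lower}
Fix $n\ge1$, an interior point $\eta_0$ of $\Theta$, and a $C^1$ map $\phi:\R^p\to\R^k$ whose differential at $\eta_0$ is onto. There are a finite-dimensional Euclidean space $\cV$ and analytic diffeomorphisms $S_\omega$ of $\R^d$, indexed by $\omega=(\eta,v)\in\Theta\times\cV$, with the following properties.

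The map $S_{\omega_0}$ is the identity for $\omega_0=(\eta_0,0)$. For every sufficiently small ball $\cB$ centred at $\omega_0$ there is a constant $C$ such that
\begin{equation}\label{eq:small}
\frac1{|\cB|}\int_\cB\mathbb P_{\eta,\sigma,f_0\circ S_\omega}\big(|\hat\phi-\phi(\eta)|\le\delta\big)\,d\omega\le C\delta^{\,k-w(n)}
\end{equation}
for all Borel $f_0:\R^d\to\R^m$, all $\sigma$ and $N$, all $\delta\in(0,1]$ and all procedures $\hat\phi$ with budget $n$.

For procedures whose $n$ points have mutual distances at least $r_0>0$, the same holds with $0$ in place of $w(n)$. The admissible radius of $\cB$ and the constant then depend on $r_0$.
\end{proposition}

Hence a space-filling design of fixed size, however large, cannot give a consistent black-box estimator of even one coordinate of $(\mu,\Omega)$. The number $w(n)$ is also sharp below the threshold. Indeed, for $1\le k\le p$, the proof of Proposition~\ref{prop:upper} shows that $|A_k^+|$ runs estimate the $k$ functionally independent quantities $\partial^\beta\ell_\eta(0)$, $\beta\in A_k$.

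The third shows that a larger fixed budget can improve only the constant in the exponent.

\begin{proposition}\label{prop:rate}
For every $n\ge1$ there are $C$ and $N_0$, independent of $s$, such that $\cR_{N,n}\ge e^{-C\Lambda}$ for $N\ge N_0$.
\end{proposition}

\section{Concluding remarks}\label{sec:concl}

Population parameters can be learned without learning the regression function. A space-filling design with covering distance $a$ needs a number of runs of order $a^{-d}$, and $a$ must tend to zero. Consistency by itself needs about $d^3/6$ runs, or $d^2$ for independent random effects, all placed near one point. On the other hand, Proposition~\ref{prop:rate} shows that root-$N$ accuracy at a fixed noise level does require a growing budget.

These results describe what is possible in principle. We have counted runs, while the precision asked of each run increases with $N$. The constants have not been optimized, and we report no numerical study of Algorithm~\ref{algo}. The lower bounds use a bounded design domain and do not apply to methods that exploit the form of the differential equation. We do not know whether a fixed budget can give a polynomial rate on smaller classes, such as the Gaussian-kernel spaces considered by \citet{BBS}.

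\begin{thebibliography}{99}
\small
\bibitem[Ancona and Letendre(2023)]{AL} Ancona, M. and Letendre, T. (2023). Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields. arXiv:2307.10659.
\bibitem[arXiv:2612.13478(2026)]{LLR} arXiv:2612.13478 (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates.
\bibitem[Barbillon et~al.(2015)]{BBS} Barbillon, P., Barth\'el\'emy, C. and Samson, A. (2015). Parametric estimation of complex mixed models based on meta-model approach. arXiv preprint.
\bibitem[Capitao-Miniconi et~al.(2023)]{CGL} Capitao-Miniconi, J., Gassiat, \'E. and Leh\'ericy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.
\bibitem[D'Acunto and Kurdyka(2021)]{DK} D'Acunto, D. and Kurdyka, K. (2021). Bounding the length of gradient trajectories. \emph{Ann. Polon. Math.}, 127.
\bibitem[Gassiat et~al.(2022)]{GLL} Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.}, 50.
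\bibitem[Grenier et~al.(2014)]{GLV} Grenier, E., Louvet, V. and Vigneaux, P. (2014). Parameter estimation in non-linear mixed effects models with SAEM algorithm: extension from ODE to PDE. \emph{ESAIM: M2AN}, 48.
\bibitem[Griebel et~al.(2019)]{GHOW} Griebel, M., Heiss, F., Oettershagen, J. and Weiser, C. (2019). Maximum approximated likelihood estimation. arXiv:1908.04110.
\bibitem[H\"ormander(1990)]{Hor} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd edition. Springer.
\bibitem[Hyv\"arinen and Pajunen(1999)]{HP} Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks}, 12.
\bibitem[Kergin(1980)]{Ker} Kergin, P. (1980). A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29.
\bibitem[Krieg et~al.(2024)]{KNU} Krieg, D., Novak, E. and Ullrich, M. (2024). How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
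\bibitem[Kuhn and Lavielle(2005)]{KL} Kuhn, E. and Lavielle, M. (2005). Maximum likelihood estimation in nonlinear mixed effects models. \emph{Comput. Statist. Data Anal.}, 49.
\bibitem[Macaulay(1927)]{Mac} Macaulay, F. S. (1927). Some properties of enumeration in the theory of modular systems. \emph{Proc. London Math. Soc.}, 26.
\bibitem[Meister(2007)]{Mei} Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.}, 16.
\bibitem[Moser(1965)]{Mos} Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120.
\bibitem[Roberts et~al.(2026)]{RDH} Roberts, A. G., Dietze, M. C. and Huggins, J. H. (2026). Surrogate-based Bayesian inference: uncertainty quantification and active learning. arXiv:2603.13646.
\bibitem[Schwarz and Van Bellegem(2010)]{SVB} Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. \emph{Statist. Probab. Lett.}, 80.
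\bibitem[Sheiner and Beal(1980)]{SB} Sheiner, L. B. and Beal, S. L. (1980). Evaluation of methods for estimating population pharmacokinetic parameters I. \emph{J. Pharmacokinet. Biopharm.}, 8.
\bibitem[Stuart and Teckentrup(2018)]{ST} Stuart, A. M. and Teckentrup, A. L. (2018). Posterior consistency for Gaussian process approximations of Bayesian posterior distributions. \emph{Math. Comp.}, 87.
\bibitem[Sung and Geyer(2007)]{SG} Sung, Y. J. and Geyer, C. J. (2007). Monte Carlo likelihood inference for missing data models. \emph{Ann. Statist.}, 35.
\bibitem[van den Dries and Miller(1996)]{DM} van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84.
\bibitem[Wu and Yang(2020)]{WY} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48.
\bibitem[Yomdin and Comte(2004)]{YC} Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Math. 1834, Springer.
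\end{thebibliography}

\section*{Appendix}

The positive constants $c,C$ may change from line to line. They depend only on $d,m,L,\Theta,\cX,\psi_0$ and on the objects fixed in the statement being proved. They never depend on $N$, $s$, $T$, $f$ or the design. When needed, $N$ is taken larger than such a constant.

\subsection*{Proof of Proposition \ref{prop:upper}}

\paragraph{Step 1: local geometry.}
The set $A_p^+$ is closed under decreasing a coordinate. Newton's formula therefore gives
$$\tilde f(u)=\sum_{\alpha\in A_p^+}\frac{d_\alpha}{\alpha!}\prod_{i=1}^d\prod_{l=0}^{\alpha_i-1}(u_i-lh),$$
where $d_\alpha$ is the forward difference of order $\alpha$ of the outputs, divided by $h^{|\alpha|}$. Since $|\alpha|\le3$, (H2) and the error bound $h^4$ imply
\begin{equation}\label{eq:jet}
\max_{\alpha\in A_p^+}|\partial^\alpha\tilde f(0)-\partial^\alpha(f\circ\iota)(0)|\le Ch .
\end{equation}
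By (H1), the singular values of $Df(\psi_0)$ are at least $1/L$. The Cauchy--Binet formula and (\ref{eq:jet}) then give $|\det D(\Pi f)(\psi_0)|\ge c$ for the selected $\Pi$.

Put $z_0=f(\psi_0)$. By the quantitative inverse function theorem there are $r_1<1/L$ and $r<r_1/(4L)$, depending only on $d,m,L$, such that $\Pi f$ is injective on $B(\psi_0,r_1)$ and has an inverse $\Psi:B(\Pi z_0,4r)\to B(\psi_0,r_1)$ with $C^4$ norm at most $C$. Under (H3), $\Psi$ extends holomorphically between the complex balls with the same centres and radii. Set
$$\Gamma=f\circ\Psi,\qquad q=(\pi_\eta\circ\Psi)\,|\det D\Psi| .$$
If $|f(\psi)-z_0|<4r$, then (H1) gives $|\psi-\psi_0|<r_1$, so that $\psi=\Psi(\Pi f(\psi))$. The support of $\chi$ lies in $B(z_0,3r)$. This has three consequences.
\begin{itemize}
\item The image of $\chi Q$ under $\Pi$ has density $q_\chi=(\chi\circ\Gamma)q$, supported in $B(\Pi z_0,3r)$. On $B(\Pi z_0,c)$ we have $q_\chi=q\ge c$, and (\ref{eq:cov}) holds near $0$.
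\item We have $\int\chi\,dQ\ge2\kappa$ for a constant $\kappa>0$.
\item Let $j$ be a coordinate not selected by $\Pi$, and let $\rho(z)=z_j-\Gamma_j(\Pi z)$. Then $\int\chi\rho^2dQ=0$.
\end{itemize}

\paragraph{Step 2: smoothing errors.}
Put $b(T)=1/T$ in case (i) and $b(T)=e^{-cT}$ in case (ii). We claim that, for $H=\chi$ and $H=\chi\rho^2$,
\begin{equation}\label{eq:smooth}
\|H-k_T*H\|_\infty+\|q_\chi-k_T*q_\chi\|_{C^2}+T^{d+2}\int_{|\xi|>T}|\varphi_\chi|\le Cb(T).
\end{equation}
In case (i), $H$ is bounded in $C^1$, $q_\chi$ is bounded in $C^3$, and $|\varphi_\chi(\xi)|\le C|\xi|^{-2m-4}$. So (\ref{eq:smooth}) holds, in fact for every $T\ge1$.

In case (ii), let $g$ be one of $\chi$, $\chi\rho^2$ and $q_\chi$, and fix a point of its support. Replacing $\chi$ by its Taylor polynomial of degree $K$ at the corresponding point does not change the derivatives of $g$ of order $K$ there. The resulting function is holomorphic and bounded by $e^{CK}$ on a complex ball of radius $r$. Cauchy's inequalities give $|\partial^\alpha g|\le(CK)^K$ for $|\alpha|=K$, and hence $|\varphi_g(\xi)|\le(CK/|\xi|)^K$. Therefore
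$$\int_{|\xi|>T/2}(1+|\xi|^2)|\varphi_g(\xi)|\,d\xi\le CT^{m+2}(2CK/T)^K\le Ce^{-cT}$$
when $K=\lceil c_0T\rceil$ and $c_0$ is small. This proves (\ref{eq:smooth}).

\paragraph{Step 3: the mixture step.}
By (H2), $\mathbb E|\by_1|\le C$. The empirical characteristic function is thus $N$-Lipschitz with probability at least $1-C/N$. Apply Hoeffding's inequality on a grid of mesh $N^{-2}$. With probability at least $1-C/N$, the empirical characteristic function is within $\delta_N/2$ of $\varphi_Q(\xi)e^{-\sigma^2|\xi|^2/2}$ on $\{|\xi|\le N\}$. We work on this event. Its complement contributes at most $C/N$ to the risk.

Rounding $\sigma^2$ up to the grid changes the last function by at most $L^2/(2N)$, and $Q$ is a weak limit of elements of $\mathcal Q$. The rounded value is therefore feasible, so that $\tau:=\hat\sigma^2-\sigma^2\in[0,s^2]$. With $Q_\tau=\hat Q*\mathcal N(0,\tau I_m)$ we obtain
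\begin{equation}\label{eq:Delta}
\Delta(T):=\sup_{|\xi|\le2T}|\varphi_{Q_\tau}(\xi)-\varphi_Q(\xi)|\le2\delta_Ne^{2s^2T^2}\qquad(2T\le N).
\end{equation}

\paragraph{Step 4: the noise variance.}
By Fourier inversion and (\ref{eq:smooth}), both functions $H$ satisfy
$$\Big|\int H\,d(Q_\tau-Q)\Big|\le\epsilon:=C\big(T^m\Delta(T)+b(T)\big).$$
Suppose that $\tau>0$ and $\epsilon\le\kappa$, and let $Z\sim Q_\tau$. Then $\mathbb E\chi(Z)\ge\kappa$. Condition on the draw from $\hat Q$ and on all coordinates of $Z$ except $Z_j$. Wherever it is defined, $\rho(Z)$ is then Gaussian with variance $\tau$. Consequently
$$\mathbb E\big[\chi(Z)\mathbf 1\{|\rho(Z)|\le\kappa\sqrt\tau/2\}\big]\le\kappa/2,\qquad\text{and so}\qquad \epsilon\ge\mathbb E[\chi(Z)\rho(Z)^2]\ge\kappa^3\tau/8 .$$
If $\epsilon>\kappa$, we simply use $\tau\le L^2$. In all cases,
\begin{equation}\label{eq:tau}
\tau\le C\big(T^m\Delta(T)+b(T)\big).
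\end{equation}

\paragraph{Step 5: the local density.}
The Fourier transform of $\nu=\hat Q-Q$ is bounded by $\Delta(T)+2\tau T^2$ on $\{|\xi|\le2T\}$ and by $2$ everywhere. Use $\varphi_{\chi\nu}=(2\pi)^{-m}\varphi_\chi*\varphi_\nu$ at frequencies $|\xi|\le T$, and invert the Fourier transform of $\hat q-k_T*q_\chi$. Together with (\ref{eq:smooth}), this gives
\begin{equation}\label{eq:q}
\|\hat q-q_\chi\|_{C^2}\le CT^{m+d+2}\big(\Delta(T)+\tau T^2\big)+Cb(T).
\end{equation}

\paragraph{Step 6: the population parameters.}
We first show that
\begin{equation}\label{eq:inv}
|\eta-\eta'|\le C\epsilon',\qquad\text{where }\epsilon'=\max_{\beta\in A_p}|\partial^\beta(\ell_\eta-\ell_{\eta'})(0)| .
\end{equation}
Write $\ell_\eta-\ell_{\eta'}=P(u)+a u_d^2$, where $P$ has no term in $u_d^2$. In the full case, the coefficients of $P$ are at most $\epsilon'$ in absolute value. In the diagonal case, the quadratic part of $P$ has the form $a_1u_1^2+\sum_{1<j<d}a_j(u_1+u_j)^2$. The coefficients of $u_1u_j$ and of $u_1^2$ then show that every $a_j$ is $O(\epsilon')$. So in both cases all coefficients of $P$ are $O(\epsilon')$.

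Non-negativity of the two Kullback--Leibler divergences gives
$$\mathbb E_\eta[P+au_d^2]\ge0\ge\mathbb E_{\eta'}[P+au_d^2].$$
Both expectations of $u_d^2$ are at least $c$, so $|a|\le C\epsilon'$. Since $\eta$ is a smooth function of the coefficients of $\ell_\eta$ and $\Theta$ is compact, (\ref{eq:inv}) follows.

For $\beta\in A_p$, formula (\ref{eq:cov}) expresses $\partial^\beta\ell_\eta(0)$ in terms of the derivatives in (\ref{eq:jet}) and of those of $q_\chi$ of order at most two at $\Pi z_0$. This expression is Lipschitz on bounded sets where the density and the absolute determinant are bounded below. The same expression gives $\partial^\beta\hat\ell(0)$ from $\tilde f$ and $\hat q$. As $q_\chi$ is bounded in $C^3$, (\ref{eq:jet}) and (\ref{eq:inv}) yield
\begin{equation}\label{eq:eta}
|\hat\eta-\eta|\le C\big(h+\|\hat q-q_\chi\|_{C^2}\big)
\end{equation}
when the right-hand side is small. Otherwise (\ref{eq:eta}) holds because $\Theta$ is bounded.

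In case (i), apply (\ref{eq:Delta}) and (\ref{eq:tau}) with the auxiliary value $T=\sqrt{\log N}/(4L)$. This gives $\tau\le C/\sqrt{\log N}$. Then (\ref{eq:Delta}), (\ref{eq:q}) and (\ref{eq:eta}) with $T=\log\log N$ prove (i).

In case (ii), (\ref{eq:tau}), (\ref{eq:q}) and (\ref{eq:eta}) give
\begin{equation}\label{eq:final}
|\hat\theta-\theta|\le C\big(N^{-1/2}+T^C\Delta(T)+e^{-cT}\big).
\end{equation}
Taking $T=C_1\log N$ with $C_1$ large and using (\ref{eq:Delta}) proves the second bound of (ii).

\paragraph{Step 7: extrapolation.}
By (\ref{eq:final}), it remains to prove that $\Delta(c_1\Lambda)\le Ce^{-c\Lambda}$ for a small $c_1$. Note that $\Lambda\le\log N/\log2$, and that $\Lambda\to\infty$ uniformly in $s\le L$. If $s^2\log N\le1$, the claim follows from (\ref{eq:Delta}). We assume from now on that $s^2\log N>1$.

Fix a unit vector $e\in\R^m$ and consider the entire function
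$$g(\zeta)=(\varphi_{Q_\tau}-\varphi_Q)(\zeta e)=\sum_{j\ge0}g_j\zeta^j .$$
Let $T_0=a\sqrt{\log N}/s$ with $0<a\le1/2$, so that $T_0\le a\log N$. By (\ref{eq:Delta}), $|g|\le N^{-1/4}$ on $[-T_0,T_0]$. Both $Q$ and $\hat Q$ are supported in $\{|z|\le L\}$, so $|g|\le2N^{2La+2a^2}$ on the disc $|\zeta|\le2T_0$. In this disc slit along the segment, the harmonic measure of the segment is bounded below on $|\zeta|\le T_0$ by an absolute constant. For $a$ small enough, the two-constants theorem thus gives $|g|\le N^{-\gamma}$ on $|\zeta|\le T_0$, with an absolute $\gamma>0$. Hence $|g_j|\le N^{-\gamma}T_0^{-j}$.

Let $k\le\log N$ be even. The $k$th moment of $e\cdot z$ is at most $L^k$ under $Q$, and at most $L^k+k!|g_k|$ under $Q_\tau$. For real $|\zeta|\le k/(9L)$, Taylor's formula for characteristic functions gives
$$|g(\zeta)|\le\sum_{j\le k}|g_j||\zeta|^j+\frac{2(L|\zeta|)^k}{k!}\le(k+1)N^{-\gamma}\Big(\frac{s\sqrt{\log N}}a\Big)^k+2\cdot3^{-k}.$$
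Choose $k=2\lfloor c\Lambda\rfloor$ with $c$ small. By the definition of $\Lambda$, the first term is then at most $N^{-\gamma/2}$. This proves the claim. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:lower}}

Write $w=w(n)$, or $w=0$ in the separated case. We may assume that the procedure uses $n$ distinct points, since a repeated run can be replaced by a new one. Let $\cK$ be a closed cube containing $\cX$ in its interior.

\paragraph{Step 1: models with the same data distribution.}
Put $\pi_0=\pi_{\eta_0}$. Let $\cV$ be the span of the vector fields
\begin{equation}\label{eq:fields}
\pi_0^{-1}\big((\partial_jg)e_i-(\partial_ig)e_j\big),\qquad g(\psi)=\pi_0(\psi)e^{-|\psi|^2}P(\psi),\quad\deg P\le n(n+1),
\end{equation}
with any Euclidean norm. Each $v\in\cV$ is a polynomial field times $e^{-|\psi|^2}$, and $\dv(\pi_0v)=0$. Its time-one flow $G_v$ is therefore an analytic diffeomorphism that preserves $\pi_0$. Define
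$$S_\omega(\psi)=G_v\big(\mu_0+\Omega_0^{1/2}\Omega^{-1/2}(\psi-\mu)\big).$$
This map is analytic in $(\omega,\psi)$ and carries $\pi_\eta$ to $\pi_0$. So the law of the data under $(\eta,\sigma,f_0\circ S_\omega)$ does not depend on $\omega$. A run at $x$ returns a function of $S_\omega(x)$.

\paragraph{Step 2: normalized outputs.}
Let $\mathcal P$ be the space of polynomials of degree at most $n-1$, with the Euclidean norm of the coefficients.

\begin{lemma}\label{lem:interp}
For any $n$ points of a closed cube and any $C^{n-1}$ function $g$ on that cube, some $P\in\mathcal P$ agrees with $g$ at these points and satisfies $|P|\le C\|g\|_{C^{n-1}}$. The constant depends only on $n$ and the cube.
\end{lemma}

\begin{proof}
This is clear for $n=1$. For $n>1$, write
$$g(x)=g(x_1)+\sum_i(x-x_1)_i\,g_i(x),\qquad g_i(x)=\int_0^1\partial_ig(x_1+t(x-x_1))\,dt .$$
Then apply the induction hypothesis to each $g_i$ at $x_2,\dots,x_n$.
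\end{proof}

For a design $D=(x_1,\dots,x_n)$ of distinct points, the Dirac masses $\delta_{x_l}$ are linearly independent on $\mathcal P$. Gram--Schmidt orthonormalization in $\mathcal P^*$ gives functionals $\lambda_l\in\mathrm{span}(\delta_{x_1},\dots,\delta_{x_l})$. By Lemma~\ref{lem:interp},
\begin{equation}\label{eq:lambda}
|\lambda_l(g)|\le C\|g\|_{C^{n-1}(\cK)}\quad\text{uniformly in }D.
\end{equation}
Set $F_D(\omega)=(\lambda_l(S_{\omega,i}))_{l\le n,\,i\le d}\in\R^{dn}$. This is an invertible linear transform of $(S_\omega(x_l))_l$. By (\ref{eq:lambda}), $F_D$ is bounded in $C^2$ near $\omega_0$, uniformly in $D$. Its derivative in $v$ at $\omega_0$ is the map $J_Dv=(\lambda_l(v_i))_{l,i}$.

\paragraph{Step 3: at least $dn-w$ outputs are spent on $v$.}

\begin{lemma}\label{lem:rank}
There is $a>0$ such that, for every design $D$ under consideration, $|J_Dv|\ge2a|v|$ on some subspace $U_D\subset\cV$ of dimension $dn-w$.
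\end{lemma}

\begin{proof}
Otherwise the $(dn-w)$th largest singular value of $J_D$ tends to zero along a sequence of designs. By (\ref{eq:lambda}) we may assume that the points converge and that each $\lambda_l$ converges weakly on $C^{n-1}(\cK)$. We keep the notation $\lambda_l$ for the limits. They are orthonormal on $\mathcal P$, so they span an $n$-dimensional space $V$ of distributions. These have order at most $n-1$ and are supported on the limit points. It suffices to show that the limit $J$ of $J_D$ has rank at least $dn-w$.

The space $V$ is stable under multiplication by a smooth function $g$. Indeed, before the limit, $g\lambda_l$ is a combination of $\lambda_1,\dots,\lambda_n$. Its coefficients are bounded, by orthonormality and (\ref{eq:lambda}), so the relation passes to the limit. Using cut-off functions, we can therefore write
$$V=\bigoplus_x\{P(\partial)\delta_x:P\in V_x\},$$
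where $x$ ranges over the distinct limit points. Multiplication by $\psi_i-x_i$ sends $P$ to $-\partial P/\partial\xi_i$. So each $V_x\subset\R[\xi_1,\dots,\xi_d]$ is stable under differentiation.

The cokernel of $J$ consists of the tuples $(\lambda^1,\dots,\lambda^d)\in V^d$ such that $\sum_i\lambda^i(v_i)=0$ for all $v\in\cV$. For such a tuple, put $\kappa^i=\pi_0^{-1}\lambda^i\in V$. Then $\partial_j\kappa^i-\partial_i\kappa^j$ annihilates every function $g$ in (\ref{eq:fields}). These functions realize arbitrary derivatives up to order $n$ at any $n$ points, by Hermite interpolation. Thus $\partial_j\kappa^i=\partial_i\kappa^j$.

At a point $x$, write $\kappa^i=P_i(\partial)\delta_x$. We have obtained $\xi_jP_i=\xi_iP_j$ for all $i,j$. Since $d\ge2$, this forces $P_i=\xi_iP$ for a single polynomial $P$. The dimension of the cokernel is therefore at most $\sum_x\dim W_x$, where
$$W_x=\{P:\ \xi_iP\in V_x\text{ for all }i\}.$$
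In the separated case, $V$ is spanned by Dirac masses. Then every $W_x$ is zero, and the proof is complete.

In general, fix a monomial order. Let $I_x$ and $I'_x$ be the sets of leading exponents of the non-zero elements of $W_x$ and $V_x$. Their cardinalities are the dimensions of these spaces. By definition, $I_x+e_i\subset I'_x$ for each $i$. Moreover, for $P\in W_x$, the polynomial $\partial(\xi_1P)/\partial\xi_1$ belongs to $V_x$ and has the same leading exponent as $P$. Hence $I_x^+\subset I'_x$.

Let $A\subset\mathbb N^d$ be a union of disjoint translates of the sets $I_x$. Then
$$|A|=\sum_x\dim W_x,\qquad |A^+|\le\sum_x\dim V_x=n .$$
Proposition~\ref{prop:mac} gives $|A|\le w(n)$, as required.
\end{proof}

Take $\cB$ so small that $\|DF_D-DF_D(\omega_0)\|\le a$ on $\cB$ for every $D$. Let $P_D$ be the orthogonal projection of $\R^p\times\cV$ onto $U_D^\perp$. Suppose that $F_D(\omega)=F_D(\omega')$ with $\omega,\omega'\in\cB$, and put $\zeta=\omega-\omega'$. Then
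$$a|\zeta|\ge|DF_D(\omega_0)\zeta|\ge2a|\zeta|-\big(2a+\|DF_D(\omega_0)\|\big)|P_D\zeta| ,$$
and so
\begin{equation}\label{eq:graph}
|\omega-\omega'|\le\big(2+\|DF_D(\omega_0)\|/a\big)\,|P_D(\omega-\omega')| .
\end{equation}
Put $M=p+\dim\cV$. The separated case of Lemma~\ref{lem:rank} shows that $M>dn$.

\paragraph{Step 4: one scalar output removes at most one dimension.}
In this step, \emph{definable} means globally subanalytic, and $\cH^j$ is Hausdorff measure. A family of sets or functions is definable if it is jointly definable in the variable and the index. The functions $\omega\mapsto S_{\omega,i}(x)$, $x\in\cK$, form a definable family on $\cB$.

We use three standard facts \citep[see][and, for the third, Chapter 5 of \citealp{YC}]{DM}.
\begin{itemize}
\item A member of a definable family can be split into a bounded number of $C^1$ cells on which a given definable function is $C^1$. The cells again form a definable family, and each is a connected $C^1$ manifold.
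\item From a definable family of non-empty sets, a point can be selected definably.
\item If $X$ belongs to a definable family and $\dim X\le j$, then $\cH^j(X\cap B(\omega,\delta))\le C\delta^j$ for every ball. The constant depends only on the family.
\end{itemize}

\begin{lemma}\label{lem:slice}
Let $\mathcal Y$ be a definable family of subsets of $\cB$, and let $\mathcal G$ be a definable family of real functions on $\cB$. There are a definable family $\mathcal Y'$ and $c>0$ with the following property. Let $X\in\mathcal Y$ have dimension at most $j$, with $j\ge1$. Let $g\in\mathcal G$ and let $E\subset\cB$ be Borel. Then there are $X'\in\mathcal Y'$ and $j'\in\{j-1,j\}$ such that $X'\subset X$, $\dim X'\le j'$, $g$ is constant on $X'$, and
$$\cH^{j'}(E\cap X')\ge c\,\cH^j(E\cap X).$$
\end{lemma}

\begin{proof}
We may assume that $\cH^j(E\cap X)>0$. Split $X$ into $C^1$ cells on which $g$ is $C^1$. Refine the splitting according to whether the tangential gradient $\nabla g$ vanishes. Cells of dimension less than $j$ are $\cH^j$-null. So some $j$-dimensional cell $Y$ carries a fixed fraction of $\cH^j(E\cap X)$, and $\nabla g$ vanishes either everywhere or nowhere on $Y$. In the first case, take $X'=Y$ and $j'=j$.

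In the second case, for $t\in g(Y)$ put $Y_t=Y\cap\{g=t\}$ and $\underline g(t)=\inf_{Y_t}|\nabla g|$. Select a point $\gamma_\epsilon(t)\in Y_t$ at which $|\nabla g|\le\underline g(t)+\epsilon$, definably in $t$, in $\epsilon>0$ and in the indices of the families. The curve $\gamma_\epsilon$ is injective, and it is $C^1$ outside a finite set. By the third fact, its length is at most $C$. Differentiating $g(\gamma_\epsilon(t))=t$ gives $1\le(\underline g(t)+\epsilon)|\gamma_\epsilon'(t)|$. Letting $\epsilon\downarrow0$, we obtain
$$\int_{g(Y)}\frac{dt}{\underline g(t)}\le C .$$
The coarea formula now yields
$$\cH^j(E\cap Y)=\int_{g(Y)}\int_{E\cap Y_t}\frac{d\cH^{j-1}}{|\nabla g|}\,dt\le C\sup_t\cH^{j-1}(E\cap Y_t).$$
Take $j'=j-1$ and $X'=Y_t$, for a value of $t$ that attains at least half of the supremum.
\end{proof}

\paragraph{Step 5: conclusion.}
The law of the data and the seed does not depend on $\omega$. By Fubini's theorem we may fix both. The procedure is then deterministic, and we must bound the volume of
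$$E=\{\omega\in\cB:|\hat\phi(\omega)-\phi(\eta)|\le\delta\}.$$

Start with $X=\cB$ and $j=M$. The first point $x_1$ is fixed. Apply Lemma~\ref{lem:slice} successively to the $d$ coordinates of $S_\omega(x_1)$. On the resulting set the first output is constant, so $x_2$ is fixed, and we continue in the same way. After $dn$ applications we obtain a set $X$ and an integer $j\ge M-dn$ such that
$$\dim X\le j,\qquad\cH^j(E\cap X)\ge c|E| .$$
The set $X$ belongs to a definable family that does not depend on the procedure. The design $D$, the vector $F_D$ and the estimate $\hat\phi$ are constant on $X$.

The space $U_D^\perp$ has dimension $M-dn+w$ and contains all the directions of $\eta$. For $\cB$ small, $\phi$ is part of a $C^1$ coordinate system for $\eta$. Since $\phi(\eta)$ lies in a ball of radius $\delta$ when $\omega\in E\cap X$, the set $P_D(E\cap X)$ can be covered by $C\delta^{-(M-dn+w-k)}$ balls of radius $\delta$. By (\ref{eq:graph}), the same is true of $E\cap X$. Each of these balls meets $X$ in a set of $\cH^j$-measure at most $C\delta^j\le C\delta^{M-dn}$. Therefore $|E|\le C\delta^{k-w}$, which proves (\ref{eq:small}). \hfill$\Box$

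\subsection*{Proof of Proposition \ref{prop:rate}}

Take $\sigma=s$. Even when $f$ is known, the Kullback--Leibler divergence between the data under $\eta$ and $\eta'$ is at most that between the samples $(\psi_i)$, which is at most $CN|\eta-\eta'|^2$. Le Cam's two-point bound gives $\cR_{N,n}\ge cN^{-1/2}$. This suffices if $s^2\log N<1$.

Assume now that $s^2\log N\ge1$, and let $K=\lceil C_2\Lambda\rceil$ for a large constant $C_2$. The constants below do not depend on $K$.

\paragraph{Step 1: models with nearly the same data distribution.}
Let $\cV_K$ be the space of polynomial vector fields $v$ on $[0,1]^d$ with the following properties: they have degree at most $K+2n+2$ in $t_1$ and at most $n+1$ in each other variable, they vanish on the boundary, and
\begin{equation}\label{eq:mom}
\int_0^1t_1^j\,v(t)\,dt_1\equiv0\qquad(0\le j\le K).
\end{equation}
Its dimension is at most $d(2n+2)(n+2)^{d-1}$. We give it the Euclidean norm of the coefficients. On any fixed complex ball, $v$ and $Dv$ are bounded by $e^{CK}|v|$.

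Following \citet{Mos}, let $G_v$ be the flow from $\tau=0$ to $\tau=1$ of the field $v/(1-\tau\dv v)$. On any fixed complex ball, and for complex $v$ with $|v|\le e^{-CK}$, the map $(v,t)\mapsto G_v(t)$ is holomorphic and uniformly close to $t$. For real $v$ it preserves the cube. The densities $1-\tau\dv v$ solve the continuity equation, so $G_v$ carries the uniform law to the law with density $1-\dv v$.

Let $\Phi$ be the standard normal distribution function, applied coordinatewise. It is bounded on every complex strip. Set
$$\Phi_\eta(\psi)=\Phi(\Omega^{-1/2}(\psi-\mu)),\qquad S_\omega=G_v\circ\Phi_\eta,\qquad f_\omega=(S_\omega,0)\in\R^m .$$
Here $\omega=(\eta,v)$ ranges over the ball $\cB$ of radius $e^{-C_3K}$ centred at $\omega_0=(\eta_0,0)$, where $\eta_0$ is a fixed interior point of $\Theta$. For $C_3$ large, $G_v$ is bi-Lipschitz with constant $2$ on the cube, and $f_\omega\in\cA$ as soon as $L\ge L_0$.

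The map $\Phi_\eta$ carries $\pi_\eta$ to the uniform law. Let $m_\alpha$ be the moments of the signed density $\dv v$ on the cube. They satisfy $|m_\alpha|\le1$. By (\ref{eq:mom}) and integration by parts, they vanish for $|\alpha|\le K$. As in \citet{WY}, expand the Gaussian density in Hermite polynomials and use the Cauchy--Schwarz inequality. The densities $p_\omega$ of one observation then satisfy
$$\|p_\omega-p_{\omega_0}\|_1^2\le\sum_\alpha\frac{m_\alpha^2}{\alpha!\,s^{2|\alpha|}}\le\sum_{j>K}\frac{(d/s^2)^j}{j!}\le\sum_{j>K}\Big(\frac{3d}{s^2K}\Big)^j .$$
Put $x=s^2\log N\ge1$. Then $s^2\Lambda=x/\log(2+x)\ge c\sqrt{2+x}$. For $C_2$ large, the ratio in the last sum is at most $\frac12(2+x)^{-1/2}$, so the sum is at most $(2+x)^{-K/2}\le N^{-4}$. The laws of the whole sample under $\omega$ and $\omega_0$ are thus within $1/N$ in total variation.

\paragraph{Step 2: all the outputs are spent on $v$.}
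Define $F_D$ as in the previous proof, using the present maps $S_\omega$. By (\ref{eq:lambda}) and Cauchy's inequalities, $|F_D|\le C$ on $\cB$, and the first two derivatives of $F_D$ are bounded by $e^{CK}$. These constants do not depend on $C_3$. The derivative in $v$ at $\omega_0$ is $J_Dv=(\lambda_l(v_i\circ\Phi_{\eta_0}))_{l,i}$. We claim that every unit vector $y\in\R^{dn}$ equals $J_Dv$ for some $v\in\cV_K$ with $|v|\le e^{CK}$.

By orthonormality there is $P\in\mathcal P^d$ of norm one with $\lambda_l(P_i)=y_{li}$. The points $t^{(l)}=\Phi_{\eta_0}(x_l)$ lie in a fixed closed cube inside $(0,1)^d$. Put $\beta(t)=\prod_it_i(1-t_i)$. Lemma~\ref{lem:interp} gives $\tilde P\in\mathcal P^d$, of norm at most $C$, that agrees with $(P\circ\Phi_{\eta_0}^{-1})/\beta$ at these points. Let
$$\varpi(t_1)=\prod_{l=1}^n(t_1-t_1^{(l)}),\qquad v=\beta\,(\tilde P-\varpi^2R),$$
where $R$ has degree at most $K$ in $t_1$ and at most $n-1$ in the other variables. For every such $R$ we have $v(t^{(l)})=P(x_l)$ for all $l$.

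It remains to impose (\ref{eq:mom}). Divide by the factors of $\beta$ that do not involve $t_1$. For each component and each monomial in $t_2,\dots,t_d$, we obtain a linear system for the coefficients of $R$. Its right-hand side has bounded entries, and its matrix is
$$\Big(\int_0^1t^{j+j'}\,t(1-t)\varpi(t)^2\,dt\Big)_{0\le j,j'\le K}.$$
The weight $t(1-t)\varpi(t)^2$ is at least $c$ on some interval of length $c$. By expansion in Legendre polynomials, the coefficients of a polynomial of degree $K$ are at most $e^{CK}$ times its $L^2$ norm on that interval. The least eigenvalue of the matrix is therefore at least $e^{-CK}$. This gives $|v|\le e^{CK}$ and proves the claim.

Hence $|J_Dv|\ge2a|v|$ on a subspace $U_D\subset\cV_K$ of dimension $dn$, with $a=e^{-CK}$. Choose $C_3$ so that $\|DF_D-DF_D(\omega_0)\|\le a$ on $\cB$. Then all $dn$ singular values of $DF_D$ are at least $a$ on $\cB$, and (\ref{eq:graph}) holds with a constant $e^{CK}$.

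\paragraph{Step 3: conclusion.}
Replace the law of the data by its law under $\omega_0$. This changes probabilities by at most $1/N$. Fix the data and the seed, and put
$$E=\{\omega\in\cB:|\hat\eta(\omega)-\eta|\le\delta\},\qquad M=p+\dim\cV_K\le C .$$

Reveal the coordinates of $F_D$ one at a time, in the order of the runs. This is possible because $\lambda_l$ depends only on $x_1,\dots,x_l$. Let $X$ be a level set of the coordinates already revealed. It is a manifold, of dimension $j$ say. On $X$ the next coordinate $g$ is bounded by $C$. Its tangential gradient is at least $a$, by the singular value bound for any completion of the design. The coarea formula gives a value $t$ with
$$\cH^{j-1}(E\cap X\cap\{g=t\})\ge ca\,\cH^j(E\cap X).$$

After $dn$ steps we obtain a set $X$ on which $D$, $F_D$ and $\hat\eta$ are constant, and such that $\cH^{M-dn}(E\cap X)\ge e^{-CK}|E|$. The projection $P_D(E\cap X)$ has volume at most $C\delta^p$ in $U_D^\perp$. So (\ref{eq:graph}) gives $\cH^{M-dn}(E\cap X)\le e^{CK}\delta^p$. Since $|\cB|\ge e^{-CK}$, we conclude that
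$$|E|/|\cB|\le e^{CK}\delta^p .$$
This is at most $1/4$ for $\delta=e^{-C_4K}$ with $C_4$ large. Averaging over $\omega$ gives $\cR_{N,n}\ge(3/4-1/N)\,e^{-C_4K}\ge e^{-C\Lambda}$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm}}

Proposition~\ref{prop:upper}(i) shows that (a) implies (b), and (b) clearly implies (c).

Suppose that $n<n^*$, so that $w(n)<p$. Apply Proposition~\ref{prop:lower} with $\phi(\eta)=\eta$ and $f_0=(\Phi,0)$. The fields (\ref{eq:fields}) are bounded on every complex strip. For a small ball $\cB$, each $S_\omega$ is therefore bi-Lipschitz on $\R^d$ with constant $2$, moves $\psi_0$ by at most $1$, and maps $\{|\mathrm{Im}\,\psi|<1\}$ holomorphically into $\{|\mathrm{Im}\,\psi|<2\}$. Thus $f_0\circ S_\omega\in\cA$ for $L\ge L_0$.

If (c) held, the left-hand side of (\ref{eq:small}) would tend to $1$ for every $\delta>0$, by dominated convergence. But it is at most $C\delta$, which is a contradiction for small $\delta$. Hence (c) implies (a).

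The bounds on $\cR_{N,n}$ are those of Propositions~\ref{prop:upper}(ii) and \ref{prop:rate}. \hfill$\Box$

\end{document}
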